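\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Convergence of coordinate minimization on flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim and Ye proved that the cluster points of their randomized coordinate minimization method for separating subspaces are almost surely stationary. For linearly independent subspaces, we prove that the whole sequence of iterates converges, with finite expected length, from every initial flag and however ties are broken. On an explicit sublevel set it converges to the global minimizer, at a linear rate that is optimal up to an absolute constant. Outside this set the method can be trapped by a non-global local minimizer. Finitely many Householder reflections remove this obstruction and give linear convergence to the global minimizer from every initial flag.
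\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}
Fix $d\ge 1$ and positive integers $m_1,\dots,m_{d+1}$ with sum $n$, and put $n_k=m_1+\dots+m_k$. As in \cite{LLY22}, we regard a point of $\Flag(n_1,\dots,n_d;n)$ as a tuple $\W=(\W_1,\dots,\W_{d+1})$ of mutually orthogonal subspaces of $\R^n$ with $\dim\W_j=m_j$. We write $P_j$ for the orthogonal projector onto $\W_j$, and set
\[
\tau(\W_j)\coloneqq 2P_j-I,\qquad \dist(\W,\W')^2\coloneqq\sum_{j=1}^{d+1}\|\tau(\W_j)-\tau(\W_j')\|_\F^2 .
\]
For subspaces $\U_j\subseteq\R^n$ with $\dim\U_j=m_j$, the \emph{separation problem} is
\begin{equation}\label{eq:problem}
F^*\coloneqq\min_{\W}F(\W),\qquad F(\W)\coloneqq\sum_{j=1}^{d+1}\|\tau(\U_j)-\tau(\W_j)\|_\F^2 .
\end{equation}
Let the columns of $U_j\in\R^{n\times m_j}$ be an orthonormal basis of $\U_j$, and put
\[
\boxed{U\coloneqq[U_1,\dots,U_{d+1}]\in\R^{n\times n},\qquad \sigma\coloneqq\sigma_{\min}(U)\in[0,1],\qquad N\coloneqq d(d+1)/2.}
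\]
Thus $\sigma>0$ exactly when the $\U_j$ are linearly independent, which holds for almost all data.

The coordinate minimization method \cite[Algorithm~1]{LLY22} proceeds by steps. A \emph{step} on a pair $s<t$ replaces $(\W_s,\W_t)$ by an optimal orthogonal splitting of $\W_s\oplus\W_t$ and leaves the other subspaces fixed. A \emph{sweep} makes one step on each of the $N$ pairs, in any order. In a \emph{random run} $\W^{(0)},\W^{(1)},\dots$, each pair is drawn uniformly and independently of the past. If several splittings are optimal, the choice may be made by any measurable rule, even one that depends on the past.

According to \cite[Theorem~6.3]{LLY22}, all cluster points of a random run are almost surely stationary. This leaves open whether the run converges, how fast it does so, and whether it solves \eqref{eq:problem}. We prove the following. The first two results concern the unmodified method.
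\begin{enumerate}
\item For all data, $\E\sum_i\|\nabla F(\W^{(i)})\|<\infty$. If $\sigma>0$, every random run has finite expected length, and so converges almost surely to a single flag (Theorem~\ref{thm:length}).
\item If $F(\W^{(0)})-F^*<8\sigma^2$, the limit is the global minimizer, and the expected error contracts by the factor $1-\sigma/(8N)$ at every step. Deterministic sweeps also converge linearly there (Theorem~\ref{thm:linear}).
\item If one kind of reflection is added to the $N$ kinds of step, then $F(\W^{(i)})\to F^*$ almost surely, for all data and all initial flags. If $\sigma>0$, only finitely many reflections occur, and accuracy $\varepsilon$ is reached in $O\bigl(N\sigma^{-1}(n^2+\log(1/\varepsilon))\bigr)$ expected iterations (Theorem~\ref{thm:global}).
\end{enumerate}
Section~\ref{sec:examples} shows that the orders $\sigma^2$ and $\sigma/N$ in the second result are optimal, and that the third result is false without reflections.

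\section{Preliminaries}
For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Objects attached to flags $\W'$ and $\W^*$ carry a prime and a star, respectively.

\subsection{linear functions on flag manifolds}
For symmetric $n\times n$ matrices $A_1,\dots,A_{d+1}$, we define
\begin{equation}\label{eq:f}
f(\W)\coloneqq\sum_j\tr(A_jP_j),\qquad \Gamma\coloneqq\sum_jA_jP_j,\qquad S\coloneqq\frac{\Gamma+\Gamma^\tp}{2},\qquad K\coloneqq\frac{\Gamma-\Gamma^\tp}{2}.
\end{equation}
We always maximize $f$. Problem \eqref{eq:problem} is the case $A_j=U_jU_j^\tp$, where $F=8(n-f)$. We work in this case unless the $A_j$ are said to be arbitrary, and we put
\[
g(\W)\coloneqq\max f-f(\W)=\bigl(F(\W)-F^*\bigr)/8\in[0,n].
\]
Let $\Delta_{st}(\W)\ge0$ be the increase of $f$ in a step on $(s,t)$ from $\W$, and let $\Delta\coloneqq\sum_{s<t}\Delta_{st}$. These functions are continuous in the flag and in the $A_j$. We call $\W$ \emph{pairwise optimal} if $\Delta(\W)=0$.

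From \eqref{eq:f} we get
\begin{equation}\label{eq:Kblocks}
P_sKP_t=\tfrac12P_s(A_t-A_s)P_t,\qquad 1\le s,t\le d+1 .
\end{equation}
Every tangent vector at $\W$ is the velocity of a curve $r\mapsto e^{r\Lambda}\W$, where $\Lambda$ is skew-symmetric and $P_j\Lambda P_j=0$ for all $j$. Its squared length in the metric induced by $\tau$ is $8\|\Lambda\|_\F^2$, and the derivative of $f$ along it is $2\langle\Lambda,K\rangle$. Hence $\|\nabla f\|=\|K\|_\F/\sqrt2$.

\subsection{the \L ojasiewicz inequality}
We use the following result in analytic charts of the flag manifold.

\begin{theorem}[\cite{Loj65}; see also \cite{AMA05}]\label{thm:loj}
If $\phi$ is real analytic near $x\in\R^k$, then there are $c>0$ and $\theta\in[1/2,1)$ such that $|\phi(y)-\phi(x)|^\theta\le c\|\nabla\phi(y)\|$ for all $y$ near $x$.
\end{theorem}

\subsection{two identities}
To a flag $\W$ we attach the matrix
\[
X\coloneqq[X_1,\dots,X_{d+1}]\in\R^{n\times n},\qquad X_j\coloneqq P_jU_j .
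\]
Blocks of $n\times n$ matrices always refer to $n=m_1+\dots+m_{d+1}$. The matrix $X^\tp X$ is block diagonal, and
\begin{equation}\label{eq:X}
\|X\|\le1,\qquad \Gamma=UX^\tp,\qquad XX^\tp=\sum_jP_jA_jP_j=\sum_jP_j\Gamma P_j .
\end{equation}

\begin{lemma}[expansion]\label{lem:expansion}
Let $C$ be symmetric with identity diagonal blocks. For any flags $\W,\W'$ and $Y=X'-X$, we have
\begin{equation}\label{eq:expansion}
f(\W')-f(\W)=2\langle Y,U-XC\rangle-\tr(YCY^\tp).
\end{equation}
This holds for $A_j=U_jU_j^\tp$ even if the columns of $U_j$ are not orthonormal.
\end{lemma}
\begin{proof}
Since $X^\tp X$ is block diagonal, $\tr(XCX^\tp)=\|X\|_\F^2=\langle X,U\rangle=f(\W)$. So $f(\W)=2\langle X,U\rangle-\tr(XCX^\tp)$ for every flag. Expanding this quadratic function about $X$ gives \eqref{eq:expansion}.
\end{proof}

For a unit vector $u$, let $H_u\coloneqq I-2uu^\tp$. The flag $H_u\W$ has projectors $H_uP_jH_u$, and multiplying out gives
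\begin{equation}\label{eq:reflection}
f(H_u\W)-f(\W)=-4u^\tp Su+4\sum_j(u^\tp P_ju)(u^\tp A_ju)\ \ge\ -4u^\tp Su .
\end{equation}

\section{Estimates for the sub-problem}
\subsection{a single step}
Consider a step on $(s,t)$ from $\W$ to $\W'$, and put
\[
\Pi\coloneqq P_s+P_t,\qquad Z\coloneqq P_s'-P_s=P_t-P_t' .
\]
Choose $\nu$ in the closed interval between the $m_s$th and $(m_s+1)$th largest eigenvalues of the compression of $A_s-A_t$ to $\W_s\oplus\W_t$. Let
\[
B\coloneqq A_s-A_t-\nu I,\qquad B_0\coloneqq\Pi B\Pi,\qquad L\coloneqq2\max_{j,k}\|A_j-A_k\|\ge\|B\|.
\]
By Ky Fan's maximum principle, $\W_s'$ is spanned by eigenvectors for the $m_s$ largest eigenvalues of the compression. Therefore
\begin{equation}\label{eq:kyfan}
P_s'BP_s'\succeq0,\qquad P_t'BP_t'\preceq0,\qquad P_s'BP_t'=0 .
\end{equation}
If $A_j=U_jU_j^\tp$ with $U_j\in\R^{n\times m_j}$, the compression has at most $m_s$ positive and at most $m_t$ negative eigenvalues. In that case we take $\nu=0$.

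A step may be long and yet gain nothing, because $B_0$ may be singular on $\W_s\oplus\W_t$. The last estimate below detects such a step through its effect on the gradients of the \emph{other} pairs. The middle estimate is a form of \cite[Lemma~6.1]{LLY22}.

\begin{lemma}[one step]\label{lem:step}
For arbitrary symmetric $A_j$, with $|B_0|\coloneqq(B_0^2)^{1/2}$, we have
\begin{align}
\Delta_{st}(\W)&=\tr(|B_0|Z^2),\label{eq:gain}\\
\|K\|_\F^2&\le L\Delta(\W),\label{eq:grad}\\
\|BZ\|_\F&\le3\sqrt{L\Delta(\W)}+2\sqrt{L\Delta(\W')}.\label{eq:BZ}
\end{align}
\end{lemma}
\begin{proof}
Let $J=P_s'-P_t'$. By \eqref{eq:kyfan}, $B_0=|B_0|J=J|B_0|$. Both $J$ and $J-2Z=P_s-P_t$ have square $\Pi$, so $JZ+ZJ=2Z^2$. As $\tr Z=0$,
\[
\Delta_{st}(\W)=\tr(B_0Z)=\tfrac12\tr\bigl(|B_0|(JZ+ZJ)\bigr)=\tr(|B_0|Z^2).
\]
In particular, $\|B_0Z\|_\F^2\le L\Delta_{st}(\W)$. Since $B_0$ commutes with $P_s'$, we have $[B_0,P_s]=-[B_0,Z]$. By \eqref{eq:Kblocks},
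\[
8\|P_sKP_t\|_\F^2=\|[B_0,P_s]\|_\F^2\le4\|B_0Z\|_\F^2\le4L\Delta_{st}(\W).
\]
Summing over all pairs proves \eqref{eq:grad}.

Finally, $2(K'-K)=BZ-ZB$ and $(I-\Pi)Z=0$, so
\[
BZ=B_0Z+2(I-\Pi)(K'-K).
\]
Applying \eqref{eq:grad} at $\W$ and at $\W'$ gives \eqref{eq:BZ}.
\end{proof}

\subsection{multipliers}
We call a symmetric block matrix $C=(C_{st})$ \emph{admissible} if $C_{ss}=I$ and $\|C_{st}\|\le1$ for all $s,t$. Decomposing each block column of $U-XC$ along the flag shows that
\begin{equation}\label{eq:residual}
\|U-XC\|_\F^2=\sum_{s\ne t}\|P_s(U_t-U_sC_{st})\|_\F^2 .
\end{equation}
Each sub-problem supplies one block of a matrix $C$ for which this residual is small.

\begin{proposition}[gluing]\label{prop:glue}
For every flag $\W$ and every pair $s<t$, there is a matrix $C_{st}$ with $\|C_{st}\|\le1$ such that
\begin{equation}\label{eq:pairres}
\|P_s(U_t-U_sC_{st})\|_\F^2+\|P_t(U_s-U_tC_{st}^\tp)\|_\F^2\le2\Delta_{st}(\W).
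\end{equation}
Consequently, some admissible $C$ satisfies $\|U-XC\|_\F^2\le2\Delta(\W)$.
\end{proposition}
\begin{proof}
We prove \eqref{eq:pairres} without assuming that $U_s,U_t$ have orthonormal columns. By continuity and the compactness of the set of contractions, we may then assume that $\Pi[U_s,U_t]$ has rank $m_s+m_t$.

Make a step on $(s,t)$. Let $V_s',V_t'$ be orthonormal bases of $\W_s',\W_t'$, and put $M_{ab}=(V_a')^\tp U_b$ for $a,b\in\{s,t\}$. From \eqref{eq:kyfan} with $\nu=0$,
\[
M_{ss}M_{ss}^\tp\succeq M_{st}M_{st}^\tp,\qquad M_{ss}M_{ts}^\tp=M_{st}M_{tt}^\tp .
\]
Since $[M_{ss},M_{st}]$ has full row rank, the first relation shows that $M_{ss}$ is invertible and that $C_{st}\coloneqq M_{ss}^{-1}M_{st}$ is a contraction. The second gives $M_{ts}=M_{tt}C_{st}^\tp$. Thus
\[
\Pi[U_s,U_t]=[X_s',X_t']\,\widehat C,\qquad \widehat C\coloneqq\begin{bmatrix}I&C_{st}\\C_{st}^\tp&I\end{bmatrix},\qquad 0\preceq\widehat C\preceq2I .
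\]
Let $\widehat Y=[X_s'-X_s,\,X_t'-X_t]$. We apply Lemma~\ref{lem:expansion} inside $\W_s\oplus\W_t$, with data $\Pi[U_s,U_t]$ and base point $(\W_s',\W_t')$. It gives $\Delta_{st}(\W)=\tr(\widehat Y\widehat C\widehat Y^\tp)$. The left side of \eqref{eq:pairres} equals
\[
\bigl\|\Pi[U_s,U_t]-[X_s,X_t]\widehat C\bigr\|_\F^2=\|\widehat Y\widehat C\|_\F^2\le2\tr(\widehat Y\widehat C\widehat Y^\tp).
\]
This proves \eqref{eq:pairres}. The last assertion follows from \eqref{eq:residual}.
\end{proof}

\begin{lemma}\label{lem:Xmin}
If $C$ is admissible and $\eta=\|U-XC\|_\F$, then $\sigma_{\min}(X)\ge(\sigma-\eta)/\sqrt{d+1}$.
\end{lemma}
\begin{proof}
By \eqref{eq:X}, $XX^\tp$ preserves each $\W_j$. So some $\W_s$ contains a unit vector $v$ with $\|X_s^\tp v\|=\|X^\tp v\|=\sigma_{\min}(X)$. The $s$th block row of $C$ has norm at most $\sqrt{d+1}$. Hence
\[
\sigma-\eta\le\|v^\tp XC\|=\bigl\|v^\tp X_s[C_{s1},\dots,C_{s,d+1}]\bigr\|\le\sqrt{d+1}\,\sigma_{\min}(X).\qedhere
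\]
\end{proof}

\section{Convergence of the iterates}
We first adapt the usual \L ojasiewicz argument \cite{AMA05}. We apply it to the available gain $\Delta$, since the gain of a step does not control its length.

\begin{proposition}\label{prop:sum}
For arbitrary symmetric $A_j$, there is a constant $c$, depending only on the $A_j$ and $m_j$, such that every random run satisfies $\E\sum_{i\ge0}\sqrt{\Delta(\W^{(i)})}\le c$.
\end{proposition}
\begin{proof}
Cover the flag manifold by finitely many neighborhoods as in Theorem~\ref{thm:loj}. Let $\theta$ be the largest of their exponents and $\mathcal C$ the set of values of $f$ at their centers. Put $\rho(y)=\min\{1,\min_{z\in\mathcal C}|y-z|\}$. Then $\rho(f)^\theta\le c_0\|\nabla f\|$ everywhere, for some $c_0$. Since $\theta<1$, the function
\[
\Phi(y)\coloneqq\int_0^y\rho(z)^{-\theta}\,dz
\]
is finite, continuous and increasing.

Fix $\W$, and put $y=f(\W)$ and $\delta=\max_{s<t}\Delta_{st}(\W)\ge\Delta(\W)/N$. By \eqref{eq:grad}, $\rho(y)^\theta\le c_1\sqrt\delta$. Since $\delta$ is bounded and $\theta\ge1/2$, every $z\in[y,y+\delta]$ satisfies
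\[
\rho(z)^\theta\le\rho(y)^\theta+\delta^\theta\le c_2\sqrt\delta .
\]
Here $c_1,c_2>0$ do not depend on $\W$. It follows that $\Phi(y+\delta)-\Phi(y)\ge\sqrt\delta/c_2$, also when $\delta=0$.

A pair with gain $\delta$ is drawn with probability at least $1/N$, and no step decreases $f$. Therefore
\[
\E\,\Phi\bigl(f(\W^{(i+1)})\bigr)-\E\,\Phi\bigl(f(\W^{(i)})\bigr)\ge\frac{\E\sqrt{\Delta(\W^{(i)})}}{c_2N^{3/2}} .
\]
The sum of the left sides is at most $\Phi(\max f)-\Phi(\min f)$.
\end{proof}

\begin{theorem}[finite length]\label{thm:length}
Let the $A_j$ be arbitrary symmetric matrices. Consider a random run for $f$, with any initial flag and any rule for ties.
\begin{enumerate}
\item[(i)] We have $\E\sum_{i\ge0}\|\nabla f(\W^{(i)})\|<\infty$. Almost surely, every cluster point is pairwise optimal, and hence stationary.
\item[(ii)] Suppose that either
\begin{enumerate}
\item[(a)] $f$ comes from the separation problem \eqref{eq:problem} and $\sigma>0$, or
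\item[(b)] each $A_s-A_t$ with $s<t$ has $n$ distinct eigenvalues.
\end{enumerate}
Then
\[
\E\sum_{i\ge0}\dist(\W^{(i)},\W^{(i+1)})<\infty,
\]
and the run converges almost surely to a pairwise optimal flag.
\end{enumerate}
Both expectations are bounded uniformly over initial flags and rules for ties.
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:sum}, \eqref{eq:grad} and the continuity of $\Delta$. A step has length $2\sqrt2\|Z\|_\F$. So for (ii) it suffices to find a constant $c$ such that every step satisfies
\begin{equation}\label{eq:steplength}
\|Z\|_\F\le c\Bigl(\sqrt{\Delta(\W)}+\sqrt{\Delta(\W')}\Bigr).
\end{equation}

Assume (a). If $\Delta(\W)\ge\sigma^2/8$, then $\|Z\|_\F\le\sqrt n\le\sqrt{8n\Delta(\W)}/\sigma$. Otherwise Proposition~\ref{prop:glue} and Lemma~\ref{lem:Xmin} give $\sigma_{\min}(X)\ge\omega\coloneqq\sigma/(2\sqrt{d+1})$, so $X_sX_s^\tp\succeq\omega^2P_s$. The projectors $P_s,P_s'$ have equal rank, and $(I-P_s')X_s'=0$. Hence
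\[
\|Z\|_\F=\sqrt2\,\|(I-P_s')P_s\|_\F\le\frac{\sqrt2}{\omega}\|(I-P_s')X_s\|_\F\le\frac{\sqrt2}{\omega}\|X'-X\|_\F .
\]
As $\nu=0$, we have $BZ=\Gamma'-\Gamma=U(X'-X)^\tp$, and so $\|X'-X\|_\F\le\|BZ\|_\F/\sigma$. Now \eqref{eq:BZ} gives \eqref{eq:steplength}.

Assume (b). Let $\gamma>0$ be the smallest gap between two eigenvalues of any one of the matrices $A_s-A_t$. At most one eigenvalue of $B$ lies in $(-\gamma/2,\gamma/2)$, so $B^2\succeq\frac{\gamma^2}{4}(I-vv^\tp)$ for some unit vector $v$. Since $Z$ is symmetric and traceless, $\|Z\|^2\le(1-1/n)\|Z\|_\F^2$. Thus
\[
\|BZ\|_\F^2\ge\frac{\gamma^2}{4}\bigl(\|Z\|_\F^2-\|Z\|^2\bigr)\ge\frac{\gamma^2}{4n}\|Z\|_\F^2,
\]
and \eqref{eq:BZ} again gives \eqref{eq:steplength}.
\end{proof}

Part (i) implies $\min_{i<k}\E\|\nabla f(\W^{(i)})\|=o(1/k)$. The square summability established in \cite{LLY22} gives $o(1/\sqrt k)$. Case (b), with $A_{d+1}=0$, covers almost every instance of the objective used in the experiments of \cite[Section~7]{LLY22}.

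\section{Linear convergence to the global minimizer}
Throughout this section, $\sigma>0$.

\subsection{the global minimizer}
In quantum detection, $\Gamma$ is the Lagrange operator of Holevo \cite{Holevo73} and of Yuen, Kennedy and Lax \cite{YKL75}. For linearly independent states, the optimal measurement is known to be projective and unique, and to be characterized by the symmetry and positivity of $\Gamma$ \cite{Eldar03,SG14,SKG19}. We need a quantitative form of these facts.

\begin{proposition}[quadratic growth]\label{prop:opt}
Problem \eqref{eq:problem} has a unique minimizer $\W^*$. The matrix $\Gamma^*$ is symmetric, $\Gamma^*\succeq\sigma^2I$, and $\Gamma^*\succeq A_j$ for all $j$. Every flag satisfies
\begin{equation}\label{eq:growth}
F(\W)-F^*\ge\sigma^2\dist(\W,\W^*)^2 .
\end{equation}
If $g(\W)<\sigma^2$, then
\begin{equation}\label{eq:Spos}
S\succeq\sigma\bigl(\sigma-\sqrt{g(\W)}\bigr)I\succ0 .
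\end{equation}
\end{proposition}
\begin{proof}
Let $\W^*$ be any minimizer. Since $\Delta(\W^*)=0$, Proposition~\ref{prop:glue} gives $U=X^*C^*$ with $C^*$ admissible. Both factors are invertible, so $\Gamma^*=U(C^*)^{-1}U^\tp$ is symmetric and invertible. By \eqref{eq:reflection} it is positive semidefinite. Thus $\lambda\coloneqq\lambda_{\min}(\Gamma^*)>0$. From \eqref{eq:X} we obtain $\sigma_{\min}(X^*)\ge\sqrt\lambda$ and $\lambda\ge\sigma\,\sigma_{\min}(X^*)$. Hence $\lambda\ge\sigma^2$.

The symmetric matrix $\Gamma^*-A_j$ annihilates $\W_j^*$, which has dimension $m_j$. Its Rayleigh quotient is at least $\sigma^2$ on $\U_j^\perp$, so it has $n-m_j$ eigenvalues that are at least $\sigma^2$. Therefore $\Gamma^*-A_j\succeq\sigma^2(I-P_j^*)$, and
\[
g(\W)=\sum_j\tr\bigl((\Gamma^*-A_j)P_j\bigr)\ge\frac{\sigma^2}{2}\sum_j\|P_j-P_j^*\|_\F^2 .
\]
This is \eqref{eq:growth}, and it implies uniqueness.

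Put $Y=X-X^*$, so that $\Gamma-\Gamma^*=UY^\tp$. Lemma~\ref{lem:expansion} at $\W^*$ gives
\[
g(\W)=\tr(YC^*Y^\tp)=\|(\Gamma^*)^{-1/2}(\Gamma-\Gamma^*)\|_\F^2 .
\]
Let $w$ be a unit vector and $\gamma=w^\tp\Gamma^*w\ge\sigma^2$. By the Cauchy--Schwarz inequality, $|w^\tp Sw-\gamma|\le\sqrt{\gamma g(\W)}$. Thus $w^\tp Sw\ge\sqrt\gamma\,(\sqrt\gamma-\sqrt{g(\W)})$, which proves \eqref{eq:Spos}.
\end{proof}

\subsection{an error bound}
A flag with a small residual is either nearly optimal or can be improved by a reflection.

\begin{proposition}[dichotomy]\label{prop:dich}
Let $C$ be admissible and suppose that $\eta\coloneqq\|U-XC\|_\F<\sigma/2$. Then
\[
g(\W)\le\frac{2\eta^2}{\sigma}\qquad\text{or}\qquad\lambda_{\min}(S)\le-\frac{(\sigma-\eta)(\sigma-2\eta)}{\sqrt{d+1}} .
\]
\end{proposition}
\begin{proof}
Put $E=U-XC$. Since $\|X\|\le1$, we have $\sigma_{\min}(C)\ge\sigma_{\min}(XC)\ge\sigma-\eta>\sigma/2$. If $C\succ0$, then \eqref{eq:expansion} with $\W'=\W^*$ gives
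\[
g(\W)\le2\eta\|Y\|_\F-\frac\sigma2\|Y\|_\F^2\le\frac{2\eta^2}{\sigma}.
\]

Otherwise $Cz=-\lambda z$ for some $\lambda>0$ and $z\ne0$. By Lemma~\ref{lem:Xmin}, $X$ is invertible. Scale $z$ so that $z=X^\tp w$ with $\|w\|=1$. The same lemma gives $\|z\|\ge(\sigma-\eta)/\sqrt{d+1}$. From $U^\tp w=-\lambda z+E^\tp w$ we get $\lambda\|z\|\ge\sigma-\eta$. Hence
\[
w^\tp Sw=(U^\tp w)^\tp z\le-\lambda\|z\|^2+\eta\|z\|\le-(\sigma-2\eta)\|z\|,
\]
which gives the second alternative.
\end{proof}

\begin{corollary}\label{cor:PL}
If $g(\W)<\sigma^2$, then $\|U-XC\|_\F^2\ge\sigma g(\W)/4$ for every admissible $C$. In particular, $\Delta(\W)\ge\sigma g(\W)/8$.
\end{corollary}
\begin{proof}
Let $\eta=\|U-XC\|_\F$. If $\eta\ge\sigma/2$, use $g(\W)<\sigma^2\le\sigma$. If $\eta<\sigma/2$, then \eqref{eq:Spos} excludes the second alternative in Proposition~\ref{prop:dich}. The bound on $\Delta$ follows from Proposition~\ref{prop:glue}.
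\end{proof}

\begin{theorem}[linear rate]\label{thm:linear}
Suppose that $F(\W^{(0)})-F^*<8\sigma^2$.
\begin{enumerate}
\item[(i)] A random run converges almost surely to $\W^*$, and for all $i\ge0$,
\[
\sigma^2\,\E\dist(\W^{(i)},\W^*)^2\le\E F(\W^{(i)})-F^*\le\Bigl(1-\frac{\sigma}{8N}\Bigr)^i\bigl(F(\W^{(0)})-F^*\bigr).
\]
\item[(ii)] Let $\beta=\sigma\bigl(\sigma-\sqrt{g(\W^{(0)})}\bigr)$. In any sequence of sweeps from $\W^{(0)}$, each sweep multiplies $F-F^*$ by at most $1-\sigma\beta^2/(32d^2)$. Hence the iterates converge linearly to $\W^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
All iterates satisfy $g\le g(\W^{(0)})<\sigma^2$. A random step from $\W$ decreases $g$ by $\Delta(\W)/N$ on average. So the inequalities in (i) follow from Corollary~\ref{cor:PL} and \eqref{eq:growth}. Their right side is summable in $i$, which gives almost sure convergence.

For (ii), \eqref{eq:Spos} gives $S\succeq\beta I$ at every iterate. For a unit vector $v\in\W_s\oplus\W_t$,
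\[
\beta\le v^\tp UX^\tp v=v^\tp[U_s,U_t][X_s,X_t]^\tp v\le\|[U_s,U_t]^\tp v\| .
\]
Let $M$ be the matrix of $\Pi[U_s,U_t]$ in an orthonormal basis of $\W_s\oplus\W_t$. Then $\sigma_{\min}(M)\ge\beta$. The compression of $A_s-A_t$ is $M\diag(I_{m_s},-I_{m_t})M^\tp$, so $|B_0|\succeq\beta^2\Pi$. By \eqref{eq:gain}, every step gains at least $\beta^2\|Z\|_\F^2$.

Now consider a sweep starting at $\W$. Let $G$ be its total gain, and let $G_s$ be the gain of the $d$ steps that involve $s$, so that $\sum_sG_s=2G$. By the Cauchy--Schwarz inequality, every value $\widetilde P_s$ of the $s$th projector during the sweep satisfies $\|\widetilde P_s-P_s\|_\F^2\le dG_s/\beta^2$.

For each $s<t$, choose $C_{st}$ by \eqref{eq:pairres} at the flag reached just after the step on $(s,t)$, where $\Delta_{st}=0$. These blocks define an admissible $C$. For every $s\ne t$ we have $\widetilde P_s(U_t-U_sC_{st})=0$ for one of the values $\widetilde P_s$, and $\|U_t-U_sC_{st}\|\le2$. Corollary~\ref{cor:PL} and \eqref{eq:residual} now give
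\[
\frac{\sigma g(\W)}{4}\le\sum_{s\ne t}\frac{4dG_s}{\beta^2}=\frac{8d^2G}{\beta^2}.\qedhere
\]
\end{proof}

For example, let $\W^{(0)}$ be spanned by the blocks of the polar factor $V=U(U^\tp U)^{-1/2}$. Then $g(\W^{(0)})\le n-f(\W^{(0)})=\sum_j\|(I-P_j)U_j\|_\F^2\le\|U-V\|_\F^2$. So the hypothesis holds whenever the singular values of $U$ satisfy $\sum_k(\sigma_k(U)-1)^2<\sigma^2$.

\section{Coordinate minimization with reflections}
We now allow $\sigma=0$ again. For a flag $\W$, put
\[
\mu\coloneqq\max_j\lambda_{\max}(A_j-S).
\]
Since $P_j(A_j-S)P_j=0$, we have $\mu\ge0$. Summing $\tr(A_jP_j')\le\tr((S+\mu I)P_j')$ over $j$ gives $f(\W')\le f(\W)+n\mu$ for every $\W'$. Together with $g\le n$, this yields
\begin{equation}\label{eq:dual}
g(\W)\le n\min\{\mu,1\}.
\end{equation}
The bound $g\le n\mu$ appears in Tyson \cite{Tyson09}. He also showed that a perturbation due to Barnett and Croke \cite{BC09} gains a quantity of order $\mu^2$. That perturbation replaces the $P_j$ by matrices that need not be projectors, so it leaves the flag manifold. The next lemma obtains such a gain from one reflection.

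\begin{lemma}[an improving reflection]\label{lem:reflect}
If $\mu>0$, the unit vector $u$ constructed below satisfies
\[
f(H_u\W)-f(\W)\ge\min\{\mu,1\}^2 .
\]
\end{lemma}
\begin{proof}
Choose $j$ and a unit vector $w$ with $w^\tp Rw=\mu$, where $R=A_j-S$. As $P_jRP_j=0$, we have $w\notin\W_j$. Put
\[
\mathbb L=\W_j+\R w,\qquad a=\frac{(I-P_j)w}{\|(I-P_j)w\|},\qquad b=2P_jRa+(a^\tp Ra)a .
\]
Every $x\in\mathbb L$ equals $P_jx+(a^\tp x)a$, and hence $x^\tp Rx=(a^\tp x)(b^\tp x)$. Since $\dim\mathbb L=m_j+1$, there is a unit vector $z\in\mathbb L$ with $A_jz=0$. Choose its sign so that $b^\tp z\ge0$.

Let $c=\frac12\min\{\mu,1\}$ and $y_0=c(a^\tp w)w$. Then $\|y_0\|^2<a^\tp y_0$. So there is a unique $r>0$ for which $y=y_0+rz$ satisfies $\|y\|^2=a^\tp y$. We have $b^\tp y\ge b^\tp y_0=c\mu>0$, so $y\ne0$. Define $u=y/\|y\|$. Then $y=(a^\tp u)u$ and $u^\tp P_ju=1-(a^\tp u)^2$. Keeping only the $j$th summand in \eqref{eq:reflection}, we obtain
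\[
\tfrac14\bigl(f(H_u\W)-f(\W)\bigr)\ge u^\tp Ru-y^\tp A_jy=b^\tp y-y_0^\tp A_jy_0\ge c\mu-c^2\ge c^2.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:reflect} treats the reflection as one more coordinate. That branch is taken once in $N+1$ iterations on average, and requires $d+2$ extreme eigenpairs of symmetric $n\times n$ matrices.

\begin{algorithm}[ht]
\caption{Coordinate minimization with reflections}\label{alg:reflect}
\begin{algorithmic}[1]
\Require the matrix $U$ and any flag $\W$
\For{$i=0,1,2,\dots$}
\State draw uniformly from the $N$ pairs $(s,t)$ and one extra symbol
\If{a pair is drawn}
\State make a step on that pair
\ElsIf{$2n\mu>\sigma^2$}
\State compute $u$ from Lemma~\ref{lem:reflect} and a unit eigenvector $v$ of $S$ for $\lambda_{\min}(S)$
\State replace $\W$ by whichever of $H_u\W$ and $H_v\W$ has the smaller value of $F$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

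\begin{theorem}[global optimality]\label{thm:global}
Let $\W^{(i)}$ be the iterates of Algorithm~\ref{alg:reflect}, with any initial flag and any rule for ties.
\begin{enumerate}
\item[(i)] For all data, $\E F(\W^{(i)})-F^*\le8n^2(N+1)/i$ for $i\ge1$. Almost surely, every cluster point is a global minimizer.
\item[(ii)] If $\sigma>0$, then
\[
\E F(\W^{(i)})-F^*\le\Bigl(1-\frac{\sigma}{8n^2(N+1)}\Bigr)^i\bigl(F(\W^{(0)})-F^*\bigr).
\]
Almost surely, $\W^{(i)}\to\W^*$ and only finitely many reflections are performed.
\item[(iii)] If $\sigma>0$ and $0<\varepsilon<8n$, the first index $T$ with $F(\W^{(T)})-F^*\le\varepsilon$ satisfies
\[
\E T\le\frac{8(N+1)}{\sigma}\Bigl(2n^2+1+\log\frac{8n}{\varepsilon}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta_0(\W)\ge0$ be the gain in $f$ when the extra symbol is drawn. An iteration never increases $g$, and on average decreases it by $(\Delta+\Delta_0)/(N+1)$. Write $g_i=g(\W^{(i)})$.

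We first show that every flag satisfies
\begin{equation}\label{eq:drift1}
\Delta+\Delta_0\ge g^2/n^2 .
\end{equation}
If $2n\mu>\sigma^2$, this follows from Lemma~\ref{lem:reflect} and \eqref{eq:dual}. Otherwise $g\le\sigma^2/2$. Then either $g=0$, or $\sigma>0$ and Corollary~\ref{cor:PL} gives $\Delta\ge\sigma g/8\ge g^2/4\ge g^2/n^2$.

By Jensen's inequality, $e_i=\E g_i$ satisfies $e_{i+1}\le e_i-e_i^2/(n^2(N+1))$. So $1/e_i$ grows by at least $1/(n^2(N+1))$ per iteration while it is finite. This gives the bound in (i). As $g_i$ is nonincreasing, it also gives $g_i\to0$ almost surely.

Now let $\sigma>0$. We claim that
\begin{equation}\label{eq:drift2}
\Delta+\Delta_0\ge h(g),\qquad h(y)\coloneqq\min\Bigl\{\frac{\sigma y}{8},\ \frac{\max\{y,\sigma\}^2}{8n^2}\Bigr\}.
\end{equation}
For $g\ge\sigma$ this follows from \eqref{eq:drift1}, and for $g<\sigma^2$ from Corollary~\ref{cor:PL}. Suppose that $\sigma^2\le g<\sigma$. Then $2n\mu>\sigma^2$ by \eqref{eq:dual}. Take $C$ from Proposition~\ref{prop:glue} and put $\eta=\|U-XC\|_\F$. If $\eta\ge\sigma/4$, then $\Delta\ge\sigma^2/32\ge\sigma^2/(8n^2)$. If $\eta<\sigma/4$, then Proposition~\ref{prop:dich} and \eqref{eq:reflection} give
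\[
\Delta\ge\frac{\eta^2}{2}\ge\frac{\sigma g}{4}\qquad\text{or}\qquad\Delta_0\ge-4\lambda_{\min}(S)\ge\frac{3\sigma^2}{2\sqrt{d+1}}\ge\frac{\sigma^2}{8n^2}.
\]
This proves \eqref{eq:drift2}.

The rate in (ii) follows because $h(y)\ge\sigma y/(8n^2)$. By \eqref{eq:growth}, $\W^{(i)}\to\W^*$ almost surely. The function $\mu$ is continuous and vanishes at $\W^*$ by Proposition~\ref{prop:opt}. So the test $2n\mu>\sigma^2$ fails at all sufficiently late iterates.

For (iii), put
\[
\Psi(x)\coloneqq\int_0^x\frac{dy}{h(\max\{y,\varepsilon/8\})} .
\]
Since $h$ is nondecreasing, $\Psi(g_i)-\Psi(g_{i+1})\ge(g_i-g_{i+1})/h(g_i)$ on the event $\{i<T\}$. By \eqref{eq:drift2}, the right side has conditional expectation at least $1/(N+1)$ on this event. Summing over $i$ gives $\E T\le(N+1)\Psi(n)$. Finally,
\[
\Psi(n)\le\int_0^n\frac{8\,dy}{\sigma\max\{y,\varepsilon/8\}}+\int_0^\infty\frac{8n^2\,dy}{\max\{y,\sigma\}^2}=\frac8\sigma\Bigl(1+\log\frac{8n}{\varepsilon}\Bigr)+\frac{16n^2}{\sigma}.\qedhere
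\]
\end{proof}

\section{Comparison with earlier results}
Convergence of the whole sequence is known for several related methods. The Jacobi methods of \cite{ULC20,LCDU26} select the pair using gradient or subgradient information, and their analysis rests on a lower bound for the gain of a step in terms of its length. The block methods of \cite{Yuan23,RB26} use a proximal term. For exact block minimization on a product of manifolds, Peng and Vidal \cite{PV23} assume unique block minimizers and obtain stationarity of cluster points. Theorem~\ref{thm:length} needs no gradient-based selection, proximal term or uniqueness assumption. Estimate \eqref{eq:BZ} takes their place.

When all $m_j=1$, problem \eqref{eq:problem} is the minimum-error detection of equiprobable real pure states by a projective measurement. Optimizing two outcomes at a time for that problem goes back to Helstrom \cite{Helstrom82}. As recorded in \cite{Tyson09}, it is asserted in \cite{JRF02} that his method need not reach the optimum. Proposition~\ref{prop:trap} below gives an instance in which the method of \cite{LLY22} fails on an open set of initial flags.

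Other algorithms are known to reach the optimum of the detection problem. They include semidefinite programming \cite{EMV03}, the iteration of \cite{JRF02}, whose global convergence is proved in \cite{RLGJ26}, and that of \cite{Tyson09}. Theorem~\ref{thm:global}(i) follows the scheme of \cite{Tyson09}, with Lemma~\ref{lem:reflect} as the new ingredient.

Problem \eqref{eq:problem} can also be recast as the Bures projection of $U^\tp U$ onto block diagonal matrices. Let $\kappa\ge\sigma^{-2}$ be the condition number of $U^\tp U$. For a fixed-point iteration, \cite[Theorem~1]{BRT23} gives the contraction factor $1-\kappa^{-3/2}$ when all $m_j=1$, and $1-\kappa^{-n/2-1}$ in general. Afham \cite{Afham26} obtains a dimension-independent rate for a projected variant. For equal $m_j$, one such iteration and $N$ steps both cost $O(n^3)$ operations. In these units, the coefficient of $\log(1/\varepsilon)$ is $8/\sigma$ in Theorem~\ref{thm:linear}(i), and is at least $\sigma^{-3}$ in \cite{BRT23}. On the other hand, our bound from an arbitrary initial flag has an additional term of order $n^2/\sigma$, which we do not claim to be optimal.

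\section{Examples}\label{sec:examples}
In this section all $m_j=1$, so $n=d+1$. Let $\W^{\mathrm{st}}=(\R e_1,\dots,\R e_n)$, and let $\mathbf 1$ be the vector of ones.

\subsection{ties}
Ties occur even when $\sigma=1$. If $U=I_4-\frac12\mathbf1\mathbf1^\tp$, then $\Pi U_s=-\Pi U_t$ at $\W^{\mathrm{st}}$ for every pair. So all six sub-problems at this pairwise optimal flag have constant objectives.

With arbitrary rules for ties, Theorem~\ref{thm:length}(ii)(a) needs both $\sigma>0$ and the random order. If $n=2$ and $\U_1=\U_2$, then $F$ is constant and every sequence of flags is a run. Next let $U=I_4$, start from $(\R e_3,\R e_4,\R e_1,\R e_2)$, and sweep in the order
\[
(1,2),\ (3,4),\ (1,3),\ (2,4),\ (1,4),\ (2,3),
\]
exchanging $\W_s$ and $\W_t$ each time. Each exchange is a valid step, because $\W_s\oplus\W_t$ is orthogonal to $e_s$ and $e_t$ when it is made. The sweep returns to its initial flag, so the iterates cycle. We leave open whether a suitable rule for ties restores convergence of random runs when $\sigma=0$.

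\subsection{non-global limits}
The remaining examples have the form $U=DC$. Here $D$ is diagonal with positive diagonal entries, and $C$ is symmetric and invertible with $C_{ss}=1$ and $|C_{st}|<1$ for $s\ne t$. At $\W^{\mathrm{st}}$ we have $X=D$ and $S=DCD$. By \eqref{eq:expansion} and \eqref{eq:reflection}, this flag is globally optimal if and only if $C\succ0$.

All $2\times2$ principal submatrices of $C$ are positive definite. So by \eqref{eq:expansion}, $\W^{\mathrm{st}}$ is the unique solution of each of its sub-problems. The corresponding compressions therefore have distinct eigenvalues. Hence each step is a smooth map near $\W^{\mathrm{st}}$ that fixes it. If $D=\alpha I$ and $\Lambda$ is skew-symmetric, expanding $f(e^\Lambda\W^{\mathrm{st}})=\alpha^2\sum_j(e^{-\Lambda}C)_{jj}^2$ gives
\begin{equation}\label{eq:hessian}
f(e^\Lambda\W^{\mathrm{st}})=\alpha^2\bigl(n-q(\Lambda)\bigr)+O(\|\Lambda\|_\F^3),\qquad q(\Lambda)\coloneqq\tr(\Lambda C\Lambda^\tp)-\sum_j(\Lambda C)_{jj}^2 .
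\end{equation}

\begin{proposition}[a trap]\label{prop:trap}
For
\[
U=\frac1{\sqrt{43}}\begin{bmatrix}5&-3&-3\\-3&5&-3\\-3&-3&5\end{bmatrix},
\]
the flag $\W^{\mathrm{st}}$ is not a global minimizer, but every random run started sufficiently near it converges to it almost surely.
\end{proposition}
\begin{proof}
Here $C=\frac85I-\frac35\mathbf1\mathbf1^\tp$ has eigenvalues $\frac85,\frac85,-\frac15$, so $\W^{\mathrm{st}}$ is not optimal. A skew-symmetric $\Lambda$ satisfies $\|\Lambda\mathbf1\|^2\le\frac32\|\Lambda\|_\F^2$, whence
\[
q(\Lambda)=\tfrac85\|\Lambda\|_\F^2-\tfrac{24}{25}\|\Lambda\mathbf1\|^2\ge\tfrac4{25}\|\Lambda\|_\F^2 .
\]
Thus $\W^{\mathrm{st}}$ has a compact neighborhood $\mathcal B$ in which it is the only stationary point and the only minimizer of $F$. For small $\varepsilon>0$, the set $\{\W\in\mathcal B:F(\W)<F(\W^{\mathrm{st}})+\varepsilon\}$ is so close to $\W^{\mathrm{st}}$ that every step maps it into $\mathcal B$, and hence into itself. Theorem~\ref{thm:length} completes the proof.
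\end{proof}

\begin{proposition}[sharpness of the sublevel set]
There are instances with $n=4$ and $\sigma\downarrow0$ in which every step fixes $\W^{\mathrm{st}}$ and $0<F(\W^{\mathrm{st}})-F^*=O(\sigma^2)$.
\end{proposition}
\begin{proof}
For small $\delta>0$, define $x,a,b>0$ by $x^2=\frac45(1-\delta^2)$, $x^2(1+a^2)=1-\frac54\delta^2$ and $b^2=\frac58$. Put
\[
D=\diag(x,x,\delta,\delta),\qquad C(r)=\begin{bmatrix}1&a&b&b\\a&1&b&b\\b&b&1&r\\b&b&r&1\end{bmatrix},\qquad U=DC(0).
\]
The columns of $U$ are unit vectors. As $\delta\to0$, we have $a\to\frac12$. The Schur complement of the leading $2\times2$ block of $C(r)$ then tends to the matrix with diagonal entries $\frac16$ and off-diagonal entries $r-\frac56$.

So $C(0)$ tends to an invertible indefinite matrix. Hence $\W^{\mathrm{st}}$ is not optimal, and $\sigma/\delta$ stays between two positive constants. Moreover, $C(\frac56)$ tends to a positive definite matrix. Using it in \eqref{eq:expansion} gives
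\[
g(\W^{\mathrm{st}})\le\frac{\|U-DC(\frac56)\|_\F^2}{\lambda_{\min}(C(\frac56))}=O(\delta^2).\qedhere
\]
\end{proof}

\subsection{slow convergence}
The last example shows that only the constant can be improved in the rate of Theorem~\ref{thm:linear}(i).

\begin{proposition}[sharpness of the rate]
For each $d\ge3$ there are instances with arbitrarily small $\sigma>0$ in which random runs satisfy, for every $i\ge0$,
\[
\limsup_{\W^{(0)}\to\W^*}\frac{\E F(\W^{(i)})-F^*}{F(\W^{(0)})-F^*}\ge\Bigl(1-\frac{8\sigma}{N}\Bigr)^i .
\]
\end{proposition}
\begin{proof}
The matrix $\Theta$ with entries $\Theta_{st}=\frac2n\cos\frac{\pi(s-t)}n$ is an orthogonal projector of rank two. For $0<\delta<1/4$, put
\[
C=\frac{I-(1-\delta)\Theta}{1-2(1-\delta)/n},\qquad U=\frac{I-(1-\delta)\Theta}{\sqrt{1-2(1-\delta^2)/n}} .
\]
Then $U$ is a positive multiple of $C$, its columns are unit vectors, and $\delta\le\sigma\le\sqrt2\,\delta$. The matrix $C$ is positive definite with unit diagonal. Since $n\ge4$, we have $|C_{st}|\le\frac2{n-2}\cos\frac\pi n\le1/\sqrt2$ for $s\ne t$. In particular, $\W^*=\W^{\mathrm{st}}$.

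We use the local coordinates $\xi=(\Lambda_{st})_{s<t}\in\R^N$ and write $q(\Lambda)=\xi^\tp\mathsf H\xi$ with $\mathsf H$ symmetric. By \eqref{eq:growth}, $\mathsf H\succ0$. Its diagonal part $\mathsf D$ has entries $2(1-C_{st}^2)\ge1$. A nonzero skew-symmetric $\Lambda$ with $\Lambda=\Theta\Lambda\Theta$ satisfies
\[
q(\Lambda)\le\tr(\Lambda C\Lambda^\tp)\le2\delta\|\Lambda\|_\F^2=4\delta\|\xi\|^2\le4\sigma\,\xi^\tp\mathsf D\xi .
\]
So $\mathsf D^{-1}\mathsf H$ has an eigenvector $\xi_0$ with eigenvalue $\lambda\in(0,4\sigma]$.

To first order, a step on the pair $p$ changes only the coordinate $\xi_p$. By \eqref{eq:hessian} and the implicit function theorem, its derivative at $\W^*$ is $\xi\mapsto\xi-e_p(\mathsf H\xi)_p/\mathsf H_{pp}$. The mean of these $N$ linear maps is $I-\mathsf D^{-1}\mathsf H/N$. Let $\xi_i$ be the image of $\xi_0$ under $i$ of them, drawn independently and uniformly. Then $\E\xi_i=(1-\lambda/N)^i\xi_0$.

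Fix $i$, start the run at coordinates $r\xi_0$, and let $r\to0$. The ratio in the statement tends to $\E(\xi_i^\tp\mathsf H\xi_i)/\xi_0^\tp\mathsf H\xi_0$. By Jensen's inequality, this is at least $(1-\lambda/N)^{2i}\ge(1-8\sigma/N)^i$.
\end{proof}

\end{document}
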